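# The Periodic BAR-SOT Problem without Uniform Stability: Rigidity and an Exact Criterion for Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan, Turkay and Honnappa reduce average-cost control of a Markov jump process to a Hamilton–Jacobi–Bellman equation with a periodic boundary condition. They prove that this problem is well posed when all policies are uniformly stable. We remove that hypothesis. We first show that, with bounded jump rates, every periodic solution that is bounded above is a stationary potential plus a linear function of time. This holds on any measurable state space, with no stability, irreducibility or compactness. On a countable space with coercive cost and one stable policy, we then identify the smallest and largest endpoint gaps with the ergodic value and the self-transport value, and we give a necessary and sufficient condition for uniqueness. The results cover both the unregularized and the entropy-regularized Hamiltonian. The condition holds for non-idling scheduling of every open Markovian multiclass network with linear holding costs and loads below one. This settles uniqueness for the reentrant benchmark, which those authors left open.

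## 1. Introduction

### 1.1. Background and Motivation

We study the periodic boundary-value problem (BVP)

$$\partial_t f_t+\mathcal Hf_t=0\quad(0<t<T),\qquad f_T-f_0\equiv T\gamma. \tag{1.1}$$

Here $\mathcal H$ is the Hamiltonian of a controlled jump process, and both $f$ and the *rate* $\gamma\in\mathbb R$ are unknown. Srinivasan, Turkay and Honnappa (2026), henceforth STH, derive (1.1) as the dual of a stochastic optimal transport (SOT) problem. That problem, the *meta-SOT problem*, minimizes cost over loops of probability laws that obey the basic adjoint relationship (BAR). The method reads the optimal average cost $g^*$ and an optimal control from a solution of (1.1), so it depends on uniqueness.

Theorem 5.1 of STH gives existence and uniqueness under two hypotheses that are uniform over controls. One Lyapunov inequality must hold for every action, and one state must be reached under every policy. A single unstable policy violates these hypotheses, and multiclass networks can have unstable non-idling policies at loads below one. For the entropy-regularized problem, their Theorem 7.3 assumes instead a moment bound on the unknown optimal invariant law. They could not verify it for their reentrant network (their Section 8.1.1).

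Without uniform stability, a solution might oscillate in time, have the wrong rate, or have the right rate and a different potential. We rule out the first possibility for all solutions bounded above, and we determine exactly when the other two are both absent.

Section 2 fixes the setting. Section 3 proves the rigidity theorem, Theorem 3.1, which reduces (1.1) to the average-cost optimality equation (ACOE). Section 4 states the criterion for well-posedness, Theorem 4.1, and derives from it the existence and uniqueness assertions of STH. Section 5 treats queueing networks, and Section 6 concludes. The longer proofs are in Appendix A.

### 1.2. Literature Survey

**Positive solutions of evolution equations.** For linear parabolic equations, a uniform Harnack inequality forces minimal positive solutions to separate variables (Korányi and Taylor, 1985; Pinchover, 1988). Those arguments use superposition, which is unavailable here. Our proof also starts from a Harnack inequality in time, but then contracts a ratio, in the spirit of Birkhoff (1957), using the coefficient of Dobrushin (1956). In finite dimensions, Akian and Gaubert (2003) describe the periodic orbits and eigenvectors of convex monotone additively homogeneous maps. We know of no earlier version of Theorem 3.1.

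**The ACOE with coercive costs.** Existence with one stable policy is classical (Cavazos-Cadena, 1991), as is the description of $g^*$ by occupation measures (Borkar, 1988). Meyn (1997) and Chen and Meyn (1999) study the ACOE and its quadratically growing solutions for networks. Arapostathis and Borkar (2019) treat existence and uniqueness on Polish spaces under a small-set hypothesis. Even without control there are spurious solutions; see Bhulai and Spieksma (2003) and Bahari Kordabad et al. (2026). Our additions are a necessary and sufficient condition in a prescribed weighted class, and the identification of the largest rate.

**Restricted policies and weak KAM theory.** For shortest-path problems, Bertsekas (2018) shows that the optimal cost over proper policies solves Bellman's equation. He also shows that functions dominated by a multiple of this cost satisfy a transversality condition. We adapt both ideas. Our passage costs and critical states are analogues of the action potential and the Aubry set (Mañé, 1997). The role of critical classes in finite models goes back to Schweitzer and Federgruen (1978).

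## 2. The Periodic Boundary-Value Problem

Let $\mathcal S$ be a measurable space. Each state $x$ has a nonempty action set $\mathcal U(x)$. An action $u$ has a cost $c(x,u)\in[0,\infty)$ and a jump measure $q(x,\cdot\,;u)$ of total mass at most a constant $\Lambda>0$. Put

$$\mathcal G^u\phi(x)=\int[\phi(y)-\phi(x)]\,q(x,dy;u),\qquad \mathcal H\phi(x)=\sup_{u\in\mathcal U(x)}\{\mathcal G^u\phi(x)-c(x,u)\}.$$

The operator $P^u=I+\mathcal G^u/\Lambda$ integrates against a probability measure.

A *solution* of (1.1) is a real function on $[0,T]\times\mathcal S$ that is measurable in $x$, is $C^1$ in $t$, and satisfies (1.1) pointwise. We require $f_t^+$ to be integrable against each jump measure, and we allow $\mathcal G^uf_t(x)=-\infty$ for some actions. A solution is *stationary* if $f_t=h+(t-T)\gamma$ for a function $h$. For such functions, (1.1) is the ACOE $\gamma+\mathcal Hh=0$.

The regularized problem fits the same framework. Let $c$ and $q$ be measurable in $u$, and fix reference laws $r_x$ on $\mathcal U(x)$. For $\varepsilon\ge0$ and a law $a$ on $\mathcal U(x)$, set

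$$\mathcal G^a=\int\mathcal G^u\,a(du),\qquad c_\varepsilon(x,a)=\int c(x,u)\,a(du)+\varepsilon D_{\rm KL}(a\|r_x),$$

omitting the last term if $\varepsilon=0$. Let $\mathcal U_\varepsilon(x)$ be the set of laws with finite $c_\varepsilon$, and define

$$\mathcal H^\varepsilon\phi(x)=\sup_{a\in\mathcal U_\varepsilon(x)}\{\mathcal G^a\phi(x)-c_\varepsilon(x,a)\}.$$

We use this only when $\mathcal G^u\phi(x)$ is bounded above in $u$. Then $\mathcal H^0=\mathcal H$. For $\varepsilon>0$, the Gibbs variational principle gives

$$\mathcal H^\varepsilon\phi(x)=\varepsilon\log\int e^{(\mathcal G^u\phi(x)-c(x,u))/\varepsilon}\,r_x(du),$$

which is the soft Hamiltonian of STH. Thus $\mathcal H^\varepsilon$ is a Hamiltonian of the above form, with actions $a$ and cost $c_\varepsilon$.

## 3. Periodic Solutions are Stationary

### 3.1. The Rigidity Theorem

**Theorem 3.1 (Rigidity).** *Every solution of (1.1) that is bounded above is stationary.*

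*More generally, let $\Phi:\mathcal S\to[1,\infty)$ be measurable, with $\mathcal G^u\Phi\le\kappa\Phi$ for all actions, where $\kappa\ge0$ and*

$$(1+\kappa/\Lambda)\tanh(\Lambda T/4)<1. \tag{3.1}$$

*Then every solution with $f\le C\Phi$ for some constant $C$ is stationary.*

*Proof.* The first assertion is the case $\Phi=1$, $\kappa=0$. Write $\theta=\tanh(\Lambda T/4)$ and $\bar f_t=f_t-\gamma t$. Then $\bar f_T=\bar f_0$, and after enlarging $C\ge0$ we have $\bar f\le C\Phi$.

*Step 1 (a positive equation).* For $M>0$, define

$$v_t=M\Phi-\bar f_t,\qquad \tilde c=\frac{c-\gamma-M\mathcal G^u\Phi}{\Lambda},\qquad \psi_t=\inf_u\{\tilde c+P^uv_t\}\quad(0<t<T).$$

The expression in braces equals $(c-\gamma)/\Lambda+M\Phi-P^u\bar f_t$. Hence (1.1) and the bound on $\bar f$ give

$$v_t-\Lambda^{-1}\partial_tv_t=\psi_t\ge(M-B)\Phi,\qquad B:=|\gamma|/\Lambda+C(1+\kappa/\Lambda). \tag{3.2}$$

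For $M>B$ it follows that, for all $x,u,s$,

$$\tilde c(x,u)\ge-\eta\,\psi_s(x),\qquad \eta:=\frac{|\gamma|+M\kappa}{\Lambda(M-B)}. \tag{3.3}$$

Since $\eta\to\kappa/\Lambda$ as $M\to\infty$, we can fix $M>B$ with $\theta(1+\eta)<1$.

*Step 2 (averaging in time).* Let $\chi$ be the $T$-periodic function equal to $\Lambda e^{-\Lambda r}/(1-e^{-\Lambda T})$ on $[0,T)$. It integrates to one over a period. Solving (3.2) with $v_0=v_T$ yields

$$v_t(x)=\int_0^T\chi(r-t)\,\psi_r(x)\,dr.$$

Thus $v_t(x)\ge\inf_r\psi_r(x)>0$. Since $\sup\chi/\inf\chi=e^{\Lambda T}$, we also have

$$R:=\sup_{x,s,t}\frac{v_t(x)}{v_s(x)}\in[1,e^{\Lambda T}].$$

For $0\le\delta\le T$, direct integration gives

$$\int_0^T[\chi(r-\delta)-\chi(r)]^+dr=\frac{(1-e^{-\Lambda\delta})(1-e^{-\Lambda(T-\delta)})}{1-e^{-\Lambda T}}\le\theta,$$

with equality at $\delta=T/2$. Therefore

$$v_t(x)-v_s(x)\le\theta\Big[\sup_r\psi_r(x)-\inf_r\psi_r(x)\Big]. \tag{3.4}$$

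*Step 3 (contraction).* We have $v_t\le Rv_s$ on all of $\mathcal S$. By (3.3), for every action,

$$\tilde c+P^uv_t\le R(\tilde c+P^uv_s)-(R-1)\tilde c\le R(\tilde c+P^uv_s)+(R-1)\eta\psi_s.$$

Taking infima gives $\psi_t\le[1+(1+\eta)(R-1)]\psi_s$ for all $s,t\in(0,T)$. Inserting this in (3.4),

$$v_t(x)-v_s(x)\le\theta(1+\eta)(R-1)\inf_r\psi_r(x)\le\theta(1+\eta)(R-1)\,v_s(x).$$

Hence $R-1\le\theta(1+\eta)(R-1)$, so $R=1$ and $\bar f$ does not depend on time. ∎

On $\mathbb Z_+^k$ with jumps of bounded size, $\Phi=e^{\delta|x|}$ satisfies (3.1) for small $\delta>0$. Every solution of subexponential growth is then stationary, whatever its sign.

### 3.2. Why the Hypotheses are Needed

Both examples are uncontrolled chains on $\mathbb Z_+$. We write $\omega=2\pi/T$.

**Example 3.1 (Growth).** Take a Poisson process of rate $\Lambda$, with $c=0$, and put $\zeta=1+i\omega/\Lambda$. Then $f_t(x)=\operatorname{Re}(e^{-i\omega t}\zeta^x)$ is a nonstationary solution, bounded by $\Phi=|\zeta|^x$. The left side of (3.1) is $|\zeta|\tanh(\Lambda T/4)$, which tends to $1$ as $T\to\infty$. So the constant $1$ in (3.1) cannot be replaced by a larger absolute constant.

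**Example 3.2 (Unbounded rates).** Let the chain jump from $x$ to $x+1$ and to $0$, each at rate $x+1$, and let $c(x)=x+1$. It is irreducible and positive recurrent. The function

$$w(x)=2^x\sum_{j=1}^x2^{-j}(2/j-1)\sim(2\log2-1)\,2^x$$

solves $c+\mathcal Gw=2$. Define $\varphi(0)=1$ and $\varphi(x+1)=(2+i\omega/(x+1))\varphi(x)-1$. Then $\mathcal G\varphi=i\omega\varphi$, and $\varphi=O(2^x)$ because $\prod_j|1+i\omega/(2j)|<\infty$. For small $\eta>0$,

$$f_t=-w+2t+\eta\operatorname{Re}(e^{-i\omega t}\varphi)$$

is a nonstationary solution that is bounded above.

## 4. Existence and Uniqueness with One Stable Policy

From now on $\mathcal S$ is countable, $\varepsilon\ge0$ is fixed, and (1.1) is posed with $\mathcal H^\varepsilon$. A *kernel* is a map $x\mapsto\nu(x)\in\mathcal U_\varepsilon(x)$. We write $\mathcal G^\nu$, $P^\nu$ and $c^\nu_\varepsilon$ for the corresponding objects.

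Fix a weight $V:\mathcal S\to[0,\infty)$ and put $\|\phi\|_V=\sup|\phi|/(1+V)$. Let $\mathcal F$ be the class of functions with $\sup_t\|f_t\|_V<\infty$, and let $\mathcal F_+$ consist of those that are bounded above. STH use $\mathcal F$ for $\varepsilon=0$ and $\mathcal F_+$ for $\varepsilon>0$, with a further bound on $\partial_tf$ that we do not need.

**Assumption 4.1.**

1. Each $\mathcal U(x)$ is a compact metric space, $c(x,\cdot)$ is lower semicontinuous, and $\underline c(x):=\min_uc(x,u)$ has finite sublevel sets.
2. For some $\kappa_V$, $\sum_y(1+V(y))q(x,y;u)\le\kappa_V(1+V(x))$. The map $u\mapsto q(x,\cdot\,;u)$ is continuous in the $\ell^1$ norm with weight $1+V$.
3. There are a kernel $\nu^\circ$ with irreducible chain, a function $W^\circ\ge0$ with $\|W^\circ\|_V<\infty$, a finite set $F$ and a constant $b$ such that $\mathcal G^{\nu^\circ}W^\circ\le-c_0^{\nu^\circ}+b\mathbf 1_F$. If $\varepsilon>0$, then $K_r:=\sup_xD_{\rm KL}(\nu^\circ(x)\|r_x)<\infty$.

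**Assumption 4.2.** There is $U\ge0$ with $\sup_u\sum_yq(x,y;u)U(y)<\infty$ for each $x$ such that, after enlarging $b$ and $F$,

$$\mathcal G^{\nu^\circ}U\le-(1+V)+b\mathbf 1_F. \tag{4.1}$$

Assumption 4.1 is contained in the standing hypotheses of STH. They impose (4.1) for every action, together with a hitting condition. We impose it only for $\nu^\circ$.

### 4.1. The Ergodic Value and the Meta-SOT Value

A *stationary pair* $(\pi,\nu)$ is a kernel with an invariant probability law. For $Z\in\{0,V\}$, let

$$g_Z=\inf\{\langle c^\nu_\varepsilon,\pi\rangle:\ (\pi,\nu)\text{ a stationary pair},\ \langle Z,\pi\rangle<\infty\},\qquad g^*:=g_0.$$

The meta-SOT problem minimizes $\int_0^T\langle c_\varepsilon^{\nu_t},\rho_t\rangle\,dt$ over flows that satisfy the BAR, the loop condition $\rho_0=\rho_T$, and the finite-energy condition $\int_0^T\langle V,\rho_t\rangle\,dt<\infty$.

Its value is $Tg_V$. Indeed, a stationary pair gives a constant loop. Conversely, testing the BAR with bounded time-independent functions shows that the time average of a loop is a stationary pair. By convexity of $c_\varepsilon(x,\cdot)$, averaging does not increase the cost per unit time.

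### 4.2. Passage Costs and the Criterion

Choose the unit of time so that $\Lambda=1$, and consider the uniformized chain $(X_n)$. A policy selects $a_n\in\mathcal U_\varepsilon(X_n)$ as a function of $X_0,\dots,X_n$. It pays $c_n=c_\varepsilon(X_n,a_n)$, and the chain moves by $P^{a_n}$.

**Definition 4.1.** A *passage* from $x$ to $y$ is a policy started at $x$, with a stopping time $\tau\ge1$, such that $\mathbb E\sum_{n<\tau}(1+c_n)<\infty$ and $X_\tau=y$ almost surely. It is a *$Z$-passage* if also $\mathbb E\sum_{n<\tau}Z(X_n)<\infty$.

Fix a reference state $x_0$ and define

$$d_Z(x,y)=\inf_{Z\text{-passages }x\to y}\mathbb E\sum_{n<\tau}(c_n-g_Z),\qquad J_Z(x)=\inf_{Z\text{-passages }x\to x_0}\mathbb E\sum_{n<\tau}(1+c_n).$$

The set of *critical states* is $\mathcal A_Z=\{x:d_Z(x,x)=0\}$. We omit the subscript when $Z=0$. We call the BVP *well posed* in a class if it has exactly one solution there, up to an additive constant.

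**Theorem 4.1 (Well-posedness).** *Let Assumptions 4.1 and 4.2 hold, and let $T>0$.*

*(i) Every solution in $\mathcal F_+$ is stationary, and its rate lies in $[g^*,g_V]$. Both endpoints are attained. In particular, the largest endpoint gap equals the meta-SOT value.*

*(ii) The number $g^*$ is the optimal long-run average of $c_\varepsilon$ over all continuous-time policies, from every initial state. It is attained by every kernel that maximizes the Hamiltonian at a solution in $\mathcal F_+$ of rate $g^*$.*

*(iii) The BVP is well posed in $\mathcal F_+$ if and only if both of the following hold:*

- **(A)** *$d(x,y)+d(y,x)=0$ for all $x,y\in\mathcal A$;*
- **(B)** *$\sup_xJ_V(x)/J(x)<\infty$.*

*In that case $g_V=g^*$, and the solution is $f_t(x)=-d(x,o)+(t-T)g^*$ for any $o\in\mathcal A$.*

Theorem 4.1 is proved in Appendix A. Condition (A) says that round trips between critical states can be made at arbitrarily small excess cost. Condition (B) says that requiring finite energy raises the cost of reaching $x_0$ by at most a constant factor.

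### 4.3. Verifying the Criterion

**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold.*

*(a) Condition (A) holds if $\varepsilon>0$, or if some state is accessible from every state under every kernel.*

*(b) Condition (B) holds if, for some $L$ and all $(x,u)$,*

$$\sum_yq(x,y;u)\,[W^\circ(x)-W^\circ(y)]^+\le L(1+c(x,u)). \tag{4.2}$$

*(c) If $\varepsilon>0$, the BVP is well posed in $\mathcal F_+$ if and only if $g_V=g^*$. The "if" direction does not need Assumption 4.2.*

*(d) If (4.1) holds for every action, then (B) holds and every solution in $\mathcal F$ lies in $\mathcal F_+$. The BVP is then well posed in $\mathcal F$ if and only if (A) holds.*

The proof is in Appendix A. Inequality (4.2) limits how fast a policy can lower $W^\circ$ for a given cost. It allows unstable policies.

Under the hypotheses of Theorem 5.1 of STH, every kernel reaches $F$, and their distinguished state is accessible from $F$. Parts (a) and (d) therefore recover their existence and uniqueness result. The moment hypothesis in their Theorem 7.3(iii) says that the optimal pair has finite energy. By (c), it suffices that nearly optimal pairs do.

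**Example 4.1 (A gap between the two values).** Consider a queue with arrival rate $1$, service rate $u\in\{2,8\}$, and $\varepsilon=0$. Let

$$c(x,2)=x,\qquad c(x,8)=x+3\cdot4^x,\qquad V(x)=4^x.$$

Since $\mathcal G^8V=-3V$ for $x\ge1$, both assumptions hold with $\nu^\circ\equiv8$ and $W^\circ=U=2V$. Every kernel is irreducible, so (A) holds.

For $s\in[0,1]$, put $w_s(x)=x(x+1)/2+s(2^{x+1}-x)$. Then $c(\cdot,2)+\mathcal G^2w_s=1+s$. Switching to $u=8$ adds $3\cdot4^x-6[x+s(2^x-1)]\ge0$. So $h=-w_s$ solves the ACOE with rate $1+s$, and $g^*\le1<2\le g_V$. Thus (B) fails, and the meta-SOT value is at least twice $Tg^*$.

**Example 4.2 (The upper bound is needed).** Take arrival rate $1$, $u\in\{0,2\}$, $c(x)=x$, $V=x^2$ and $\varepsilon=0$. Both assumptions hold with $\nu^\circ\equiv2$, $W^\circ=x^2$ and $U=x^3$. For $\gamma<0$, define $h$ by $h(x+1)-h(x)=x-\gamma$. As $h$ is increasing, idling maximizes the Hamiltonian, and $\gamma+\mathcal Hh=0$. So Theorem 4.1(i) is false with $\mathcal F$ in place of $\mathcal F_+$.

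## 5. Scheduling Multiclass Queueing Networks

Consider $k$ classes, partitioned into single-server stations $\mathcal C_s$. Class $i$ has Poisson arrivals at rate $\lambda_i\ge0$ and exponential service at rate $\mu_i>0$. After service, a class-$i$ job joins class $j$ with probability $p_{ij}$, and it leaves with the remaining probability. The matrix $p$ has spectral radius below one. With $N=(I-p^\top)^{-1}$ and $\alpha=N\lambda$, we assume

$$\alpha_i>0\ \text{ for all }i,\qquad \rho_s:=\sum_{i\in\mathcal C_s}\alpha_i/\mu_i<1\ \text{ for all }s.$$

The state is $x\in\mathbb Z_+^k$, with $|x|=\sum_ix_i$. An action selects one nonempty buffer at each nonempty station. The cost is $\sum_ic_ix_i$ with all $c_i>0$, and $r_x$ is uniform on the actions.

**Theorem 5.1 (Networks).** *For each such network there is $\delta_0>0$ with the following property. For all $\varepsilon\ge0$ and $T>0$, the BVP is well posed among functions that satisfy*

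$$-Ce^{\delta_0|x|}\le f_t(x)\le C\quad\text{for some constant }C.$$

*The solution is $h+(t-T)g^*$ with $h=O(1+|x|^2)$. The meta-SOT value for the weight $|x|^2$ is $Tg^*$.*

The proof is in Appendix A. The six-class network of Dai and Gluzman (2022), as used by STH, has $\rho_1=\rho_2=0.9$. Its regularized periodic solution is therefore unique, as is its unregularized one, in a class larger than the quadratic class $\mathcal F_+$.

## 6. Discussion and Conclusion

For bounded rates, the periodic BVP and the ACOE have the same solutions bounded above, regardless of stability. On countable spaces with coercive cost and one stable policy, conditions (A) and (B) decide uniqueness. In the regularized case, uniqueness is equivalent to equality of the ergodic and self-transport values.

Three questions remain. We have not found the optimal $\kappa$ in Theorem 3.1 for a fixed horizon. We have proved the criterion only on countable spaces. Finally, Theorem 5.1 bypasses the moment condition of STH, and does not assert that the meta-SOT infimum is attained.

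## Appendix A. Proofs of Main Results

Throughout, $\Lambda=1$, and $\sigma_D=\inf\{n\ge1:X_n\in D\}$. With $w=-h$, the ACOE reads

$$w(x)+\gamma=\inf_{a\in\mathcal U_\varepsilon(x)}\{c_\varepsilon(x,a)+P^aw(x)\}. \tag{A.1}$$

If $\|w\|_V<\infty$, some kernel attains the infimum, and we call it a *minimizer*. For $\varepsilon=0$ this follows from compactness and lower semicontinuity. For $\varepsilon>0$ the minimizer is the Gibbs kernel. It is equivalent to $r_x$, and $\nu^\circ(x)\ll r_x$, so its chain is irreducible.

We use two operations on $Z$-passages. They can be concatenated. Also, given a history of positive probability on which $\tau>n$, the remainder of a $Z$-passage is a $Z$-passage from $X_n$.

**General lemmas.** Assumption 4.2 enters these lemmas only through assertions about $V$-passages and the case $Z=V$.

**Lemma A.1 (Baseline passages).** *For each $y$ there is $C_y$ such that, under $\nu^\circ$ and for all $x$,*

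$$\mathbb E_x\sum_{n<\sigma_y}(1+c_n)\le C_y(1+W^\circ(x)),\qquad \mathbb E_x\sum_{n<\sigma_y}V(X_n)\le U(x)+C_y.$$

*Proof.* Suppose $\Psi,\phi\ge0$ and $P^{\nu^\circ}\Psi\le\Psi-\phi+b'\mathbf 1_{F'}$ with $F'$ finite. Summing up to $n\wedge\sigma_y$ and letting $n\to\infty$ gives

$$\mathbb E_x\sum_{n<\sigma_y}\phi(X_n)\le\Psi(x)+b'\sum_{z\in F'}\mathbb E_x\sum_{n<\sigma_y}\mathbf 1\{X_n=z\}.$$

The expected number of visits to $z$ is at most $1/\mathbb P_z(\sigma_y\le\sigma_z)$, which is finite by irreducibility.

For the first bound take $\phi=1+c_\varepsilon^{\nu^\circ}$, $\Psi=(2+\varepsilon K_r)W^\circ$ and $F'=F\cup\{\underline c\le1\}$, reading $\varepsilon K_r$ as zero if $\varepsilon=0$. For the second, use (4.1). ∎

**Lemma A.2 (Passage potentials).** *Let $Z\in\{0,V\}$.*

*(a) The number $g_Z$ and the function $d_Z$ are finite. Moreover $d_Z(x,x)\ge0$, and $d_Z$ satisfies the triangle inequality.*

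*(b) We have $1\le J_Z\le C(1+W^\circ)$. For each $y$ there is $C$ with $\frac12J_Z-C\le d_Z(\cdot,y)\le J_Z+C$.*

*(c) The set $\mathcal A_Z$ is nonempty. For $o\in\mathcal A_Z$, the function $w=d_Z(\cdot,o)$ solves (A.1) with $\gamma=g_Z$.*

*Proof.* (a) Given a $Z$-passage from $x$ to $x$, put

$$\pi(z)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{n<\tau}\mathbf 1\{X_n=z\}.$$

Let $\nu(z)$ be the correspondingly weighted average of the actions used at $z$, and put $\nu=\nu^\circ$ where $\pi$ vanishes. Since $X_\tau=X_0$, we have $\pi P^\nu=\pi$. Also $\langle Z,\pi\rangle<\infty$. By convexity,

$$g_Z\le\langle c_\varepsilon^\nu,\pi\rangle\le\frac1{\mathbb E\tau}\,\mathbb E\sum_{n<\tau}c_n.$$

Lemma A.1 supplies $Z$-passages between all states. Hence $g_Z<\infty$, $d_Z<\infty$ and $d_Z(x,x)\ge0$. Closing a passage from $x$ to $y$ with a fixed return passage shows that $d_Z(x,y)>-\infty$. Concatenation gives the triangle inequality.

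(b) The bounds on $J_Z$ follow from $\tau\ge1$ and Lemma A.1. As $g_Z\ge0$, we have $d_Z(x,y)\le J_Z(x)+d_Z(x_0,y)$.

For the lower bound let $K=\{\underline c\le2g_Z+1\}\cup\{y\}$. This set is finite, so it suffices to consider $x\notin K$. Split a $Z$-passage from $x$ to $y$ at $\sigma_K\le\tau$. Before $\sigma_K$ we have $c_n-g_Z\ge(1+c_n)/2$. The remainder contributes at least $-\max_{z\in K}|d_Z(z,y)|$ in expectation. Replacing the remainder by a baseline passage to $x_0$ shows that

$$J_Z(x)\le\mathbb E\sum_{n<\sigma_K}(1+c_n)+C,$$

with $C$ independent of $x$ and of the passage. These estimates give the lower bound.

(c) An invariant law is a mixture of the invariant laws of positive recurrent classes. We can therefore choose stationary pairs $(\pi_j,\nu_j)$, each carried by one such class, with $\langle Z,\pi_j\rangle<\infty$ and costs $\gamma_j\to g_Z$.

For large $j$, Markov's inequality gives $\pi_j\{\underline c\le2g_Z+2\}\ge1/2$. Along a subsequence, some state $o$ thus has $\inf_j\pi_j(o)>0$. The cycle formula

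$$\mathbb E_o^{\nu_j}\sum_{n<\sigma_o}\phi(X_n)=\frac{\langle\phi,\pi_j\rangle}{\pi_j(o)},\qquad\phi\ge0,$$

shows that the return to $o$ is a $Z$-passage, and that $d_Z(o,o)\le(\gamma_j-g_Z)/\pi_j(o)\to0$. So $o\in\mathcal A_Z$.

Now take any $o\in\mathcal A_Z$ and put $w=d_Z(\cdot,o)$. Then $w(o)=0$, and by (b), $w$ is bounded below with $\|w\|_V<\infty$. Conditioning a $Z$-passage to $o$ on its first step gives "$\ge$" in (A.1). On $\{\tau=1\}$ the remaining cost is $0=w(o)$.

For the reverse inequality, fix $a\in\mathcal U_\varepsilon(x)$, $\eta>0$ and a finite set $D\ni o$. Use $a$ at the first step, and stop if $X_1=o$. If $X_1\in D\setminus\{o\}$, continue with an $\eta$-optimal $Z$-passage to $o$. Otherwise continue with the baseline passage. This is a $Z$-passage by Lemma A.1, because $P^aW^\circ(x)$ is finite, as is $P^aU(x)$ when $Z=V$. Hence

$$w(x)+g_Z\le c_\varepsilon(x,a)+\eta+P^a(w\mathbf 1_D)(x)+C_oP^a\big((1+W^\circ)\mathbf 1_{D^c}\big)(x).$$

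Let $D\uparrow\mathcal S$, using dominated convergence, and then let $\eta\downarrow0$. ∎

**Lemma A.3 (Verification).** *Let $w$ solve (A.1), be bounded below, and have $\|w\|_V<\infty$.*

*(a) Every $V$-passage from $x$ to $y$ satisfies*

$$w(x)-w(y)\le\mathbb E\sum_{n<\tau}(c_n-\gamma). \tag{A.2}$$

*If $w\le CJ$ for some $C$, then every passage satisfies (A.2).*

*(b) Under a minimizer $\nu$, every stopping time $\tau$ of finite mean satisfies*

$$\mathbb E_x\Big[\sum_{n<\tau}(c_n-\gamma)+w(X_\tau)\Big]\le w(x). \tag{A.3}$$

*There is a nonempty finite set $D$ with $\mathbb E_x\sigma_D<\infty$ for all $x$, and $\mathbb E_y\sigma_y<\infty$ for all $y\in D$. If $o$ is accessible from every state under $\nu$, we may take $D=\{o\}$.*

*Proof.* (a) Iterating (A.1) along the passage gives

$$w(x)\le\mathbb E\sum_{j<n\wedge\tau}(c_j-\gamma)+w(y)\,\mathbb P(\tau\le n)+\mathbb E[w^+(X_n);\tau>n].$$

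It suffices to show that the last term tends to zero. For a $V$-passage, the series $\sum_n\mathbb E[1+V(X_n);\tau>n]$ converges, which is enough. For a general passage, follow its remainder after time $n$ by the baseline passage from $y$ to $x_0$. This gives

$$\mathbb E[J(X_n);\tau>n]\le\mathbb E\sum_{n\le j<\tau}(1+c_j)+C\,\mathbb P(\tau>n)\to0,$$

which is enough if $w\le CJ$.

(b) Under $\nu$, the process $w(X_n)+\sum_{j<n}(c_j-\gamma)$ is a martingale. Stopping at $n\wedge\tau$ and applying Fatou's lemma gives (A.3).

Let $K=\{\underline c\le\gamma+1\}\cup\{o\}$, where $o$ is arbitrary if none is given. Then $P^\nu w\le w-1$ off $K$, and $P^\nu w\le w+\gamma$ everywhere. Since $w$ is bounded below, $\mathbb E_x\sigma_K<\infty$ for all $x$.

The chain watched on $K$ is a finite Markov chain. Let $D$ be its set of recurrent states, or $\{o\}$ in the accessible case. The watched chain reaches $D$, and returns to each $y\in D$, in a finite expected number of steps. Each step has conditional mean duration at most $\max_{z\in K}\mathbb E_z\sigma_K$, which proves the claim. ∎

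**The criterion.**

*Proof of Theorem 4.1.* (i) By Theorem 3.1, solutions in $\mathcal F_+$ correspond to solutions $w$ of (A.1) that are bounded below with $\|w\|_V<\infty$. Lemma A.2 provides such solutions with rates $g^*$ and $g_V$.

Let $(w,\gamma)$ be any such solution. Integrating $w+\gamma\le c^\nu_\varepsilon+P^\nu w$ against a stationary pair of finite energy gives $\gamma\le g_V$.

Next take a minimizer, the set $D$ of Lemma A.3(b), and $y\in D$. By (A.3), the return to $y$ is a passage with $\mathbb E\sum_{n<\sigma_y}(c_n-\gamma)\le0$. Hence

$$0\le d(y,y)\le(\gamma-g^*)\,\mathbb E_y\sigma_y. \tag{A.4}$$

Thus $\gamma\ge g^*$, and $D\subset\mathcal A$ if $\gamma=g^*$.

(ii) Let $w$ have rate $g^*$ and minimizer $\nu$. Dynkin's formula applies by Assumption 4.1(2). It bounds the expected cost of $\nu$ on $[0,t]$ by $g^*t+w(x)-\inf w$.

The converse is the standard occupation-measure argument. Suppose that the expected average cost of a policy tends to $L<\infty$ along times $t_j\to\infty$. Its mean state–action occupation measures on $[0,t_j]$ are tight by Assumption 4.1(1). Let $\pi(dx)\nu(x)(du)$ be a weak limit point.

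For bounded $\phi$, the function $\mathcal G^u\phi(x)$ is bounded and continuous, and its integral against the $j$th measure is $O(1/t_j)$. So $\pi$ is invariant for $\nu$. Convexity and lower semicontinuity of $c_\varepsilon(x,\cdot)$, with Fatou's lemma, give $L\ge\langle c^\nu_\varepsilon,\pi\rangle\ge g^*$.

(iii) *Sufficiency.* Assume (A) and (B). Let $(w,\gamma)$ be as in (i), and fix $o\in\mathcal A$. Since $\gamma\ge0$, inequality (A.2) for $V$-passages gives $w\le w(x_0)+J_V$. By (B) and $J\ge1$, we get $w\le CJ$. So (A.2) holds for all passages.

Apply it to passages from $o$ to $o$. As $\gamma\ge g^*$ and $\tau\ge1$, we obtain $\gamma-g^*\le d(o,o)=0$. Therefore $\gamma=g^*$, and

$$w(x)-w(y)\le d(x,y)\quad\text{for all }x,y. \tag{A.5}$$

For $z\in\mathcal A$, (A.5) and (A) give $w(z)-w(o)\ge-d(o,z)=d(z,o)$. Take a minimizer and its set $D$, which lies in $\mathcal A$ by (A.4). Then (A.3) gives

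$$w(x)-w(o)\ge\mathbb E_x\Big[\sum_{n<\sigma_D}(c_n-g^*)+d(X_{\sigma_D},o)\Big]\ge d(x,o).$$

The last inequality follows by appending nearly optimal passages from the finitely many states of $D$ to $o$. Together with (A.5), this shows that $w=w(o)+d(\cdot,o)$. By (i), $g_V=g^*$.

*Necessity.* Suppose the BVP is well posed. For $x,y\in\mathcal A$, Lemma A.2 shows that $d(\cdot,x)-d(\cdot,y)$ is constant. Evaluating at $x$ and at $y$ gives (A). Likewise, $d_V(\cdot,o')-d(\cdot,o)$ is constant for $o'\in\mathcal A_V$ and $o\in\mathcal A$. Lemma A.2(b) then gives $J_V\le2J+C$, which implies (B). ∎

*Proof of Proposition 4.1.* (a) In either case, some state $o$ is accessible from every state under every minimizer. Let $y\in\mathcal A$. Apply (A.3) to $w=d(\cdot,y)$, starting at $y$, with $\tau=\sigma_o$. This gives

$$d(y,o)\le w(y)-w(o)=-d(o,y).$$

For $x,y\in\mathcal A$, the triangle inequality through $o$ now gives $d(x,y)+d(y,x)\le0$. The reverse inequality is part of Lemma A.2(a).

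(b) Along any passage from $x$ to $x_0$,

$$W^\circ(x)-W^\circ(x_0)\le\sum_{n<\tau}[W^\circ(X_n)-W^\circ(X_{n+1})]^+.$$

Taking expectations and using (4.2) gives $W^\circ\le W^\circ(x_0)+LJ$. Since $J_V\le C(1+W^\circ)$ and $J\ge1$, condition (B) follows.

(c) Necessity follows from Theorem 4.1(i). Conversely, if $g_V=g^*$, every solution $w$ has rate $g^*$. Its minimizer is irreducible, so Lemma A.3(b) gives $d(x,y)\le w(x)-w(y)$ for all $x,y$. Since $d(x,y)+d(y,x)\ge0$, equality holds, and $w$ is determined up to a constant. Neither this argument, nor the bounds $g^*\le\gamma\le g_V$, nor existence at rate $g^*$ uses Assumption 4.2.

(d) Summing (4.1) along a passage gives $\mathbb E\sum_{n<\tau}(1+V(X_n))\le U(x)+b\,\mathbb E\tau$. So every passage is a $V$-passage, and $J_V=J$.

Inequality (4.1) also implies $U\ge1+V-b$. For $M>b$, the function $\Phi=U+M$ therefore satisfies $\Phi\ge1+V$ and $\mathcal G^a\Phi\le(b/M)\Phi$. For large $M$, Theorem 3.1 shows that every solution in $\mathcal F$ is stationary.

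Let $w$ be the corresponding solution of (A.1), with minimizer $\nu$. Put $K=F\cup\{\underline c\le\gamma\}\cup\{x_0\}$. Off $K$ we have $P^\nu w\le w$. Hence, for $x\notin K$,

$$w(x)\ge-\max_K|w|-\|w\|_V\,\mathbb E_x[1+V(X_n);\sigma_K>n].$$

By (4.1), these expectations sum over $n$ to at most $U(x)$, so they tend to zero. Thus $w$ is bounded below, and Theorem 4.1(iii) completes the proof. ∎

**The network problem.** We smooth a piecewise linear Lyapunov function, of the kind studied by Down and Meyn (1997).

*Proof of Theorem 5.1.* *Step 1 (the baseline).* Under $\nu^\circ$, station $s$ draws class $i\in\mathcal C_s$ with probability $\alpha_i/(\mu_i\rho_s)$. It serves that class if it is nonempty, and otherwise serves its first nonempty buffer, if any. Let $\rho=\max_s\rho_s$. The resulting service rates satisfy $\xi_i(x)\ge\alpha_i/\rho$ whenever $x_i>0$.

Let $n_i$ be the least number of services after which a class-$i$ job can leave. At any $x\ne0$ and under any kernel, some transition of positive rate lowers $\sum_in_ix_i$. So $0$ is accessible from every state under every kernel.

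Under $\nu^\circ$, the state $x+e_i$ is accessible from $x$. Indeed, $\alpha_i>0$, so a new job can be routed to class $i$, and every nonempty buffer is served at a positive rate. Hence $\nu^\circ$ is irreducible. The number of actions is bounded, so $K_r<\infty$.

*Step 2 (an exponential weight).* Write $\mathcal G=\mathcal G^{\nu^\circ}$, and put

$$m=N\mathbf 1,\qquad y_i(x)=\frac{(Nx)_i}{m_i},\qquad \bar y=\max_iy_i,\qquad\bar m=\max_im_i.$$

Since $N\ge I$ entrywise, $|x|/(k\bar m)\le\bar y\le|x|$, and a jump changes each $y_i$ by at most $1$. The drift of $x$ is $\lambda-(I-p^\top)\xi$, so $\mathcal Gy_i=(\alpha_i-\xi_i)/m_i$. There is thus $\delta\in(0,1]$ with $\mathcal Gy_i\le-2\delta$ whenever $x_i>0$.

If $x_i=0$, the identities $Nx=x+p^\top Nx$ and $m=\mathbf 1+p^\top m$ give

$$m_iy_i=\sum_jp_{ji}m_jy_j\le(m_i-1)\bar y,$$

so that $y_i\le(1-1/\bar m)\bar y$.

Set $V=\sum_ie^{\delta y_i}$. Since $e^t-1\le t+t^2$ for $|t|\le1$, we have $\mathcal Ge^{\delta y_i}\le-\delta^2e^{\delta y_i}$ if $x_i>0$. If $x_i=0$, then $\mathcal Ge^{\delta y_i}\le2e^{\delta y_i}$ and $e^{\delta y_i}\le V^{1-1/\bar m}$. Therefore

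$$\mathcal GV\le-\delta^2V+3kV^{1-1/\bar m}\le-\tfrac12\delta^2V,$$

where the last inequality holds off a finite set. Assumption 4.2 follows with $U=4V/\delta^2$. Parts (1) and (2) of Assumption 4.1 hold because the action sets are finite, the cost is coercive, and a jump multiplies $V$ by at most $e^\delta$.

*Step 3 (the descent bound).* Let $\ell=\log V$ and $\delta_0=\delta/(k\bar m)$. A jump changes $\ell$ by at most $\delta$, and

$$\delta_0|x|\le\ell\le\delta|x|+\log k.$$

Off a finite set, concavity of the logarithm gives $\mathcal G\ell\le\mathcal GV/V\le-\delta^2/2$. Hence $\mathcal G\ell^2\le-\delta^2\ell+\delta^2$ there. So a large multiple $W^\circ$ of $\ell^2$ satisfies Assumption 4.1(3). Under any action, a jump from $x$ lowers $\ell^2$ by at most $2\delta\ell(x)\le C(1+c(x))$, which gives (4.2).

By Proposition 4.1(a),(b) and Theorem 4.1, the BVP is well posed in $\mathcal F_+$ for the weight $V\ge e^{\delta_0|x|}$, and $g_V=g^*$. Lemma A.2(b) gives $|h|\le C(1+W^\circ)=O(1+|x|^2)$. Finally, $|x|^2\le CV$, so the meta-SOT value for the weight $|x|^2$ lies between $Tg^*$ and $Tg_V=Tg^*$. ∎
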